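# Gaussian mixtures with uniform noise under separation constraints: consistency for general distributions and exact uniform rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximum likelihood estimator for a univariate mixture of a fixed number of Gaussian components and a uniform noise component, under separation constraints and a lower bound $\exp(-a_n)$ on the scales. Strong consistency is known for $a_n=n^d$, $0<d<1$, when the model generates the data. We remove the model assumption. Suppose that the data distribution has finite variance and gives mass $o(1/\log(1/\delta))$ to intervals of length $\delta\to0$. Then the expected log-likelihood has maximizers without any scale constraint, and the estimator approaches them almost surely if $a_n=O(n/\log n)$. For densities with finite variance and finite entropy, $a_n=o(n)$ suffices. If the mass condition holds only with $O$ in place of $o$, and the support is unbounded, the estimator asymptotically maximizes the expected log-likelihood when $a_n=o(n/\log n)$. Each order is best possible for its class, and finite variance is necessary. Under the model we also make consistency uniform. For $\log n\ll a_n\ll n$, over all feasible parameters with second moment at most $\exp(a_n)$, the worst-case error of the estimated noise level has exact order $\sqrt{a_n/n}$.

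**Keywords** Mixture models · Noise component · Misspecification · Strong consistency · Uniform rates · Outlier identification

## 1 Introduction

This paper concerns the large sample behavior of maximum likelihood (ML) estimation for Gaussian mixtures in which a uniform component collects the observations in one tail.

The noise component goes back to Banfield and Raftery (1993), and Coretto and Hennig (2011) studied ML estimation of its support. Coretto (2022) considered a version where the noise is kept apart from the Gaussian components. The likelihood is unbounded (Day 1969), so he required all scales to be at least $\exp(-n^d)$, with $0<d<1$. His main theorem (Coretto 2022, Proposition 2) states that the estimator is strongly consistent when the sample comes from a fixed member of the model.

Two questions remain. First, the uniform distribution is a device for catching unstructured points, and real noise will seldom be uniform. What does the estimator do when the model is wrong? Second, the method is meant to find the noise level from the data, also when the noise is weak or the clusters overlap. How accurate is it uniformly over the parameter space?

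Consistency under a vanishing scale bound rests on Tanaka and Takemura (2005, 2006). They assume that the data come from the model and that no component is redundant. Tanaka (2009) treats vanishing scale ratios in the same setting, and recalls that bounds decreasing faster than $e^{-n}$ destroy consistency. See Chen (2017) for a review.

Another line of work allows a general distribution, but restricts the ratios of the scales by a fixed constant, as in Hathaway (1985). It includes García-Escudero et al. (2015) and Coretto and Hennig (2017, 2025). The limit there is a constrained population maximizer, which depends on the chosen constant. The last paper also requires every component to improve the population fit.

Rates for sieve ML estimates of mixture densities are given by Wong and Shen (1995), Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001). The inequalities of Ho and Nguyen (2016) and Do et al. (2023), which pass from densities to parameters, concern smooth components on compact parameter sets.

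We answer both questions for a fixed number of components. Proposition 2 gives consistency for the population problem without scale constraints. It needs only finite variance and a logarithmic bound on the mass of short intervals, and it contains the theorem of Coretto (2022). Proposition 3 shows that its conditions on the scale bound are sharp. In particular, the critical exponent for general distributions is $n/\log n$ rather than $n$. Proposition 6 shows that the estimator of Coretto (2022) recovers the noise level at the exact uniform rate $n^{-(1-d)/2}$, over feasible parameters with second moment at most $\exp(n^d)$. This rests on Proposition 1, a stability inequality that holds on the whole non-compact parameter space.

Section 2 sets up the model. Section 3 treats general distributions, Sect. 4 uniform rates, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 The model and its population version

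Fix $G\ge1$, $\gamma>0$ and $\pi_{\max}\in(0,1)$. Let $\varphi_0$ be the uniform density on $[\beta_1,\beta_2]$, and let $\varphi_g$ be the $N(\mu_g,\sigma_g^2)$ density for $g=1,\dots,G$. The mixture density, its noise part and its Gaussian part are

$$f_\theta=u_\theta+v_\theta,\qquad u_\theta=\pi_0\varphi_0,\qquad v_\theta=\sum_{g=1}^G\pi_g\varphi_g .$$

Write $m_g$ and $s_g$ for the mean and standard deviation of $\varphi_g$, $g=0,\dots,G$, and note that $\varphi_g\le1/s_g$. The space $\Theta$ consists of all $\theta=(\pi_0,\beta_1,\beta_2,\pi_1,\mu_1,\sigma_1,\dots)$ with positive scales and nonnegative proportions summing to one, such that

$$\pi_0\le\pi_{\max},\qquad \mu_g+\gamma\sigma_g\le\beta_1\quad(g=1,\dots,G).\tag{1}$$

This is separation on the right. Separation on the left follows by reflecting the data.

Let $X_1,X_2,\dots$ be iid with distribution $P$, and let $P_n$ be the empirical distribution. We write $Qh=\int h\,dQ$ and $\log_+=\max(\log,0)$. Given $0\le a_n\to\infty$, put

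$$\Theta_n=\{\theta\in\Theta: s_g\ge e^{-a_n},\ g=0,\dots,G\},\qquad \ell_n(\theta)=P_n\log f_\theta .$$

The estimator $\hat\theta_n$ is any measurable maximizer of $\ell_n$ over $\Theta_n$. For existence see Coretto (2022, Proposition 1), whose choice is $a_n=n^d$. The population problem has no scale constraint:

$$\ell(\theta)=P\log f_\theta,\qquad \ell^*=\sup_\Theta\ell,\qquad \Theta^*=\{\theta\in\Theta:\ell(\theta)=\ell^*\}.$$

Parameters are compared component by component, through

$$\rho(\theta,\theta')=\sum_{g=0}^G\|\pi_g\varphi_g-\pi_g'\varphi_g'\|_1 .$$

Convergence in $\rho$ to a point with positive proportions is the same as Euclidean convergence. We call the population problem *well posed* if $\Theta^*\ne\emptyset$ and $\ell(\theta_k)\to\ell^*$ implies $\rho(\theta_k,\Theta^*)\to0$.

### 2.1 Separating noise from clusters

For outlier identification, what matters is the split of $f_\theta$ into its two parts. Define

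$$\Lambda(\theta,\theta')=\|u_\theta-u_{\theta'}\|_1+\|v_\theta-v_{\theta'}\|_1\ \ge\ 2|\pi_0-\pi_0'| .$$

Suppose that a new point is drawn from $f_\theta$ and flagged as noise when $u_{\theta'}>v_{\theta'}$. The error probability exceeds that of the Bayes rule by the integral of $|u_\theta-v_\theta|$ over the set where the two rules differ. This excess is at most $\Lambda(\theta,\theta')$.

**Proposition 1** *There is a constant $C_G$, depending only on $G$, such that*

$$\Lambda(\theta,\theta')\le C_G\|f_\theta-f_{\theta'}\|_1\qquad\text{for all }\theta,\theta'\in\Theta .$$

No bound on the locations or scales is needed. Components may coincide, and proportions may be arbitrarily small.

## 3 Estimation under a general distribution

A narrow component placed on an interval $I$ gains about $P(I)\log(1/|I|)$ in expected log-likelihood. For a finite measure $Q$, define accordingly

$$\omega_Q(\delta)=\sup_xQ([x,x+\delta])\,\log_+(1/\delta),\qquad \kappa(P)=\limsup_{\delta\to0}\omega_P(\delta).$$

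If $\kappa(P)<\infty$, then $P$ has no atoms. We consider three pairs of conditions.

| | Condition on $P$ | Condition on $a_n$ |
|---|---|---|
| (C1) | a density $p$ with $\int p\log_+p<\infty$ | $a_n=o(n)$ |
| (C2) | $\kappa(P)=0$ | $a_n=O(n/\log n)$ |
| (C3) | $\kappa(P)<\infty$ and unbounded support | $a_n=o(n/\log n)$ |

The condition on $P$ in (C1) implies that in (C2). The latter also holds for every Hölder continuous distribution function, singular or not. The choice $a_n=n^d$ is admissible in all three cases.

**Proposition 2** *Let $P$ have finite variance, and assume (C1), (C2) or (C3). Then $\ell^*$ is finite and, almost surely,*

$$\ell_n(\hat\theta_n)\to\ell^*,\qquad \ell(\hat\theta_n)\to\ell^* .$$

*Under (C1) or (C2) the population problem is always well posed. In these cases, and under (C3) whenever the problem is well posed,*

$$\Pr\Big\{\lim_{n\to\infty}\rho(\hat\theta_n,\Theta^*)=0\Big\}=1 .$$

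**Remark 1** If $P$ has density $f_{\theta_0}$ with $\theta_0\in\Theta$ and $a_n=n^d$, then (C1) holds and $\Theta^*=\{\theta\in\Theta:f_\theta=f_{\theta_0}\text{ a.e.}\}$. This recovers Proposition 2 of Coretto (2022). Our statement also covers data without noise and fits with too many components.

None of the conditions on $a_n$ can be relaxed.

**Proposition 3** *Consider any one of (C1), (C2), (C3), and suppose that $a_n$ violates its condition. Then there is an absolutely continuous $P$ with finite variance, satisfying the corresponding condition on $P$, whose population problem is well posed and for which, almost surely,*

$$\liminf_n\ell(\hat\theta_n)<\ell^*,\qquad \limsup_n\rho(\hat\theta_n,\Theta^*)>0 .$$

The factor $\log n$ has a simple source. A distribution may contain many very short intervals, each too light to attract a component in the population problem. In a sample, the fullest of them can be heavy enough.

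The next statement shows that the conditions on $P$ are needed too.

**Proposition 4** *(a) If $P$ has infinite variance, then $\ell\equiv-\infty$. Almost surely, for every compact $K\subset\mathbb R\times(0,\infty)$,*

$$\sum_{g=1}^G\hat\pi_g\,1_K(\hat\mu_g,\hat\sigma_g)\to0 .$$

*(b) If $P$ has finite variance, $\kappa(P)=\infty$ and $G\ge2$, then $\ell^*=+\infty$ and $\min_g\hat s_g\to0$ almost surely.*

**Remark 2** For $G\ge2$ and unbounded support, Proposition 2 therefore covers exactly those $P$ for which $\ell^*$ is finite. Part (a) says that the noise component does not protect any Gaussian component from a tail with infinite variance. It complements the finite sample breakdown results of Hennig (2004). Nguyen (2026) notes the need for a second moment in Kullback–Leibler approximation by Gaussian mixtures.

## 4 Uniform rates

Write $\mathrm{KL}(p,f)=\int p\log(p/f)$. Proposition 1 turns a bound for the fitted density into a bound for its two parts.

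**Proposition 5** *Let $n\ge2$, and let $P$ have a density $p$ and finite variance. For every $\theta\in\Theta_n$,*

$$E\,\Lambda(\hat\theta_n,\theta)^2\le C\left\{\mathrm{KL}(p,f_\theta)+\frac{a_n+\log n+\log(1+Px^2)}{n}\right\},$$

*where $C$ depends only on $G$.*

The term $a_n/n$ reflects the actual behavior of the estimator. Let $E_\theta$ denote expectation under $f_\theta$, and let

$$\mathcal T_n=\Big\{\theta\in\Theta_n:\int x^2f_\theta(x)\,dx\le e^{a_n}\Big\}.$$

**Proposition 6** *Assume $a_n/\log n\to\infty$ and $a_n=o(n)$. There are constants $0<c<C$ such that, for all large $n$,*

$$c\sqrt{a_n/n}\le\sup_{\theta\in\mathcal T_n}E_\theta|\hat\pi_0-\pi_0|\le\sup_{\theta\in\mathcal T_n}E_\theta\Lambda(\hat\theta_n,\theta)\le C\sqrt{a_n/n}.$$

*More precisely, let $\theta_*\in\Theta$ have $\pi_0=0$ and $G$ distinct Gaussian components with positive proportions, and let $\varphi_0$ be its uniform density. Draw the $n$th sample from*

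$$p_n=(1-\varepsilon_n)v_{\theta_*}+\varepsilon_n\varphi_0,\qquad \varepsilon_n=c_0\sqrt{a_n/n}.$$

*If $c_0>0$ is small enough, then $\hat\pi_0=O_P(\log n/n)$. In particular $\hat\pi_0/\varepsilon_n\to0$ in probability.*

**Remark 3** The sets $\mathcal T_n$ eventually contain every point of $\Theta$. For $a_n=n^d$ the uniform rate is $n^{-(1-d)/2}$. With $d=1/2$, as in the experiments of Coretto (2022), a noise level of order $n^{-1/4}$ can be missed entirely, because the uniform component collapses onto a very short interval. With $a_n$ of order $\log n$, Proposition 5 gives the rate $\sqrt{\log n/n}$ over $\mathcal T_n$. The exponent $d$ is thus irrelevant for consistency but decides the worst-case accuracy.

## 5 Conclusions and final remarks

The consistency of the constrained ML estimator does not depend on the truth of the model. It depends on the variance of the data distribution and on the mass of its short intervals, and we found the sharp scale bound for three classes of distributions. Under the model, the same bound determines the exact uniform rate for the noise level and for the split into noise and clusters.

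We have not treated distributions with bounded support and $0<\kappa(P)<\infty$. The constant $C_G$ is not explicit. The uniform rates concern the Gaussian part as a whole, not its individual parameters. All statements refer to global maximizers of the likelihood.

## Appendix: Proofs of statements

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the fact that distinct Gaussian densities are linearly independent (Teicher 1963).

The first lemma removes one exponential at a time by differentiation. This is a classical device for exponential polynomials; compare Nazarov (1993).

**Lemma 1** *Let $w_k=\sum_{j=1}^m p_{jk}e^{q_{jk}}$, where the $p_{jk}$ are real polynomials of degree at most $D$, and $q_{jk}(z)=A_{jk}z^2+B_{jk}z$ with bounded real coefficients. Along a subsequence, $w_k=\lambda_k\tilde w_k$, where $\lambda_k\ge0$ and $\tilde w_k$ converges locally uniformly on $\mathbb C$ to an entire function that is not identically zero.*

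*Proof* If $w_k\equiv0$ infinitely often, take $\lambda_k=0$ and $\tilde w_k=1$. This covers $m=0$. We use induction on $m$, for all $D$ at once.

Pass to a subsequence along which $q_{mk}$ converges, and divide by $e^{q_{mk}}$. We may thus assume $q_{mk}=0$. The derivative $w_k^{(D+1)}$ is then a sum of the same kind, with $m-1$ terms and degrees at most $2D+1$. By induction it equals $\lambda'_ky_k$, with $y_k\to y\not\equiv0$. Hence

$$w_k=T_k+\lambda_k'Y_k,$$

where $T_k$ is the Taylor polynomial of $w_k$ of degree $D$ at zero, and $Y_k$ is the $(D+1)$-fold integral of $y_k$ from zero. Divide by $\lambda_k=\lambda_k'+\|T_k\|$, where $\|\cdot\|$ is a norm on the coefficients. A subsequence converges to $T+\lambda Y$, with $\lambda+\|T\|=1$. This limit has Taylor polynomial $T$ and $(D+1)$th derivative $\lambda y$, so it is not zero. ∎

**Proof of Proposition 1.** Put $t=u_\theta-u_{\theta'}$ and $h=v_{\theta'}-v_\theta$, so that $f_\theta-f_{\theta'}=t-h$. By the triangle inequality, it suffices to prove $\|t\|_1\le C\|t-h\|_1$. Suppose instead that $\|t_k-h_k\|_1/\|t_k\|_1\to0$ along a sequence.

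*Step 1.* Almost everywhere, $t_k$ is constant on each of at most three intervals and zero elsewhere. Choose the interval with the largest integral of $|t_k|$. After an affine change of variable and multiplication by a constant, $t_k=1$ on $(0,1)$ and $\|t_k\|_1\le3$. Therefore, for large $k$,

$$\|h_k\|_1\le4,\qquad\text{and}\qquad\int_0^1|h_k-1|\to0.\tag{2}$$

We still have $h_k=\sum_{j=1}^{2G}c_{jk}e^{q_{jk}}$, with real $c_{jk}$ and real quadratics $q_{jk}$ without constant term. Put $q_{0k}=0$.

*Step 2.* Along a subsequence, each $\|q_{ik}-q_{jk}\|$ is either bounded or tends to infinity. Boundedness is an equivalence relation on $\{0,\dots,2G\}$. In each class, factor out the exponential of one representative, using $q_{0k}$ for the class of $0$, and apply Lemma 1. After dropping classes whose sum vanishes,

$$h_k=\sum_le^{Q_{lk}}w_{lk},\qquad w_{lk}\to w_l\not\equiv0 ,$$

with entire $w_l$ and real polynomials $Q_{lk}$ of degree at most two. For the class of $0$, if present, $Q_{lk}$ is a constant. For every other class $\|Q_{lk}\|\to\infty$. Also $\|Q_{lk}-Q_{l'k}\|\to\infty$ for $l\ne l'$.

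*Step 3.* Divide each of these diverging polynomials by its norm, and pass to a subsequence along which all quotients converge. The limits are nonzero polynomials. So, outside a finite set, each diverging polynomial tends pointwise to $+\infty$ or to $-\infty$.

At such a point, if no $w_l$ vanishes there, one term of $h_k$ dominates all the others. Hence $|h_k(x)|\to\infty$ as soon as some $Q_{lk}(x)\to+\infty$. By (2) and Fatou's lemma, this happens only on a null set. Consequently all terms other than that of the class of $0$ tend to zero almost everywhere. For the same reason, the constant $e^{Q_{lk}}$ of that class has a convergent subsequence.

Thus a subsequence of $h_k$ converges almost everywhere on $\mathbb R$ to an entire function. By (2) this function equals one on $(0,1)$, hence everywhere. By Fatou's lemma it is integrable, a contradiction. ∎

**Sequences of parameters.** We compactify in the manner of Kiefer and Wolfowitz (1956). Call a sequence $\theta_k\in\Theta$ *settled* if all $\pi_g$, $m_g$, $s_g$ converge in $[-\infty,\infty]$. Every sequence has a settled subsequence. A component is *regular* if its limiting proportion is positive, its limiting mean is finite, and its limiting scale lies in $(0,\infty)$. It is *collapsing* if $s_g\to0$.

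Let $f^\circ$ be the sum of the limits of the regular terms $\pi_g\varphi_g$. Let $Z$ be the finite set formed by the finite limiting means of collapsing components, and the limiting endpoints of the uniform component if it is regular. If $x_k\to x\notin Z$, each non-regular term tends to zero at $x_k$, and

$$f_{\theta_k}(x_k)\to f^\circ(x).\tag{3}$$

Define $\theta^\circ\in\Theta$ as follows. Keep the limits of the regular components. Give the others proportion zero, and place them so that (1) holds, with Gaussians far to the left and the uniform far to the right. Then add the missing mass $1-\int f^\circ$ to a Gaussian component, choosing a regular one if there is any. We have $f_{\theta^\circ}\ge f^\circ$.

Finally, put

$$\psi_k=\max_{g\text{ collapsing}}\log_+(\pi_g\varphi_g),\qquad r_k=\log f_{\theta_k}-\psi_k,$$

with $\psi_k=0$ if no component collapses. Any component satisfies $\varphi_g\le1/s_g$ everywhere and $\varphi_g\le1$ outside $[m_g-2\sqrt{s_g},m_g+2\sqrt{s_g}]$. Splitting this interval into four gives, for every finite measure $Q$,

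$$Q\log_+\varphi_g\le8\,\omega_Q(\sqrt{s_g}).\tag{4}$$

**Lemma 2** *Let $P$ have no atoms and finite variance. Let $\theta_k$ be settled, and let the probability measures $Q_k$ converge weakly to $P$, with $Q_kx^2\to Px^2$. Then:*

*(a) $\limsup Q_kr_k\le P\log f^\circ<\infty$.*

*(b) If some Gaussian component is regular, then $Q_kr_k\to P\log f^\circ$, which is finite.*

*(c) $\limsup P\psi_k\le8(G+1)\kappa(P)$.*

*(d) If $P\log f^\circ\ge\ell^*$, then $\theta^\circ\in\Theta^*$, $\rho(\theta_k,\theta^\circ)\to0$, and some Gaussian component is regular.*

*Proof* The non-collapsing terms are uniformly bounded. Hence $f_{\theta_k}\le Ce^{\psi_k}$, that is, $r_k\le C$. By Skorokhod's representation there are $Y_k\sim Q_k$ and $Y\sim P$ with $Y_k\to Y$ almost surely. Since $P(Z)=0$, (3) gives $r_k(Y_k)\to\log f^\circ(Y)$. Fatou's lemma proves (a).

With a regular Gaussian, $r_k\ge\min(0,\log f_{\theta_k})\ge-C(1+x^2)$ for large $k$. The variables $Y_k^2$ are uniformly integrable, and (b) follows. Part (c) follows from (4).

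For (d), note that $\ell^*>-\infty$. If the missing mass were positive, then $f_{\theta^\circ}>f^\circ$ everywhere, and $\ell(\theta^\circ)>\ell^*$. So the missing mass is zero and $\theta^\circ\in\Theta^*$. The non-regular proportions tend to zero and the regular terms converge in $L^1$, which gives $\rho(\theta_k,\theta^\circ)\to0$. A regular Gaussian exists because $\pi_0\le\pi_{\max}<1$. ∎

In particular, if $\theta_k\to\theta\in\Theta$ in the Euclidean sense, then $Q_k\log f_{\theta_k}\to\ell(\theta)$.

Counting observations in short intervals is also the key idea in Tanaka and Takemura (2006) and Chen et al. (2008). We need a multiplicative bound with a free parameter.

**Lemma 3** *Let $\lambda>0$ and $K_\lambda=(e^\lambda-1)/\lambda$. For $n\ge n_0(\lambda)$ and every $P$ without atoms, with probability at least $1-4n^{-2}$,*

$$P_n(I)\le K_\lambda P(I)+\frac{5\log n}{\lambda n}\qquad\text{for all intervals }I.\tag{5}$$

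*Proof* By the probability integral transform, take $P$ uniform on $[0,1]$. Every interval lies in one with endpoints in $\{0,1/n,\dots,1\}$ whose length is larger by at most $2/n$. There are at most $4n^2$ such intervals $J$. Since $Ee^{\lambda nP_n(J)}\le e^{\lambda nK_\lambda P(J)}$, the event $P_n(J)>K_\lambda P(J)+4\log n/(\lambda n)$ has probability at most $n^{-4}$. Finally, $2K_\lambda\le\log n/\lambda$ for large $n$. ∎

**Proof of Proposition 2.** Under (C1), splitting an interval according to whether $p\le\delta^{-1/2}$ gives

$$\omega_P(\delta)\le\sqrt\delta\log(1/\delta)+2\int_{p>\delta^{-1/2}}p\log p\qquad(\delta<1).$$

So $\kappa(P)=0$ in this case too.

Almost surely, $P_n\to P$ weakly, $P_nx^2\to Px^2$, and (5) holds eventually for each rational $\lambda$. Every $\theta\in\Theta$ eventually belongs to $\Theta_n$. The strong law, applied at each point of a sequence that maximizes $\ell$, therefore gives

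$$\liminf_n\ell_n(\hat\theta_n)\ge\ell^*>-\infty\quad\text{almost surely.}\tag{6}$$

It suffices to prove the two limits along every settled subsequence of $\hat\theta_n$, which we again index by $n$. The null sets below do not depend on the subsequence.

*Step 1.* We show that

$$\limsup_n\,(P_n\psi_n-P\psi_n)\le0.\tag{7}$$

We have $0\le\psi_n\le a_n$, and each set $\{\psi_n>t\}$, $t\ge0$, is a disjoint union of at most $G+1$ intervals. Integrating (5) over $t\in[0,a_n]$ yields

$$P_n\psi_n\le K_\lambda P\psi_n+\frac{5(G+1)a_n\log n}{\lambda n}.$$

Under (C2), $P\psi_n\to0$ by Lemma 2(c); let $n\to\infty$ and then $\lambda\to\infty$. Under (C3), $P\psi_n$ is bounded and the last term vanishes; let $n\to\infty$ and then $\lambda\to0$.

Under (C1), by (4) it suffices to show that $\omega_{P_n}(\delta_n)\to0$ whenever $e^{-a_n}\le\delta_n\to0$. For $\delta_n\ge n^{-10}$ this follows from (5) and $\kappa(P)=0$. For shorter intervals put $d_l=2^{-l}n^{-10}$, $l\ge0$. For $i\ne j$,

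$$\Pr\{|X_i-X_j|\le d_l,\ p(X_j)\le(2/d_l)^{1/2}\}\le3\sqrt{d_l}.$$

The sum over $l$ and $i,j\le n$ is $O(n^{-3})$. So almost surely, for large $n$, an interval of length $\delta<n^{-10}$ that contains two or more observations contains only observations with $p(X_j)>\delta^{-1/2}$. For $e^{-a_n}\le\delta<n^{-10}$ it follows that

$$\omega_{P_n}(\delta)\le a_n/n+2P_n\big(1_{\{p>n^5\}}\log p\big).$$

The right side tends to zero almost surely: replace $n^5$ by a constant, use the strong law, and let the constant grow. This proves (7).

*Step 2.* By (6), (7) and Lemma 2(a) and (c),

$$\ell^*\le P\log f^\circ+8(G+1)\kappa(P).$$

Hence $\ell^*<\infty$ and $P\log f^\circ>-\infty$. Some Gaussian component is regular. For $\kappa(P)=0$ this is Lemma 2(d). Under (C3) it holds because $f^\circ$ would otherwise have bounded support.

Lemma 2(b), applied to both $P_n$ and $P$, gives $P_nr_n-Pr_n\to0$. With (7) we obtain $\limsup\{\ell_n(\hat\theta_n)-\ell(\hat\theta_n)\}\le0$. Since $\ell(\hat\theta_n)\le\ell^*$, (6) shows that both terms converge to $\ell^*$.

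*Step 3.* Let $\kappa(P)=0$ and $\ell(\theta_k)\to\ell^*$. Along any settled subsequence, Lemma 2(a) and (c) with $Q_k=P$ give $P\log f^\circ\ge\ell^*$. By Lemma 2(d) the problem is well posed. The last assertion of the proposition follows from $\ell(\hat\theta_n)\to\ell^*$. ∎

**Proof of Proposition 3.** Put $b_n=a_n\log n/n$. There are $b>0$ and a subsequence along which one of the following holds:

(I) $a_n/n\ge b$;

(II) $a_n=o(n)$ and $b_n\ge b$.

If the condition in (C1) fails, we are in case (I). If the condition in (C2) fails, we are in case (I), or in case (II) with $b_n\to\infty$. We work along this subsequence.

*Step 1: a reference distribution.* Let $\theta_0\in\Theta$ have positive proportions and distinct Gaussian components, and let $P_0$ have density $f_{\theta_0}$. Put

$$D(\theta)=\mathrm{KL}(f_{\theta_0},f_\theta),\qquad\Delta=\inf\{D(\theta):\theta\in\Theta,\ \min_g\pi_g=0\}.$$

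Consider a settled sequence with bounded $D$ and a non-regular component. Lemma 2(a) and (c), applied to $P_0$, give $P_0\log f^\circ>-\infty$. So some Gaussian is regular, $\theta^\circ$ has a zero proportion, and $D(\theta^\circ)\le\liminf D(\theta_k)$.

It follows that $\Delta$ is attained at some $\theta'$ with a zero proportion. Proposition 1 and linear independence give $\Delta>0$. It also follows that $\mathcal C=\{D\le\Delta/2\}$ is compact and that its points have positive proportions.

Removing the noise from $\theta_0$ and using convexity gives $\Delta\le\pi_0\,\mathrm{KL}(\varphi_0,v_{\theta_0}/(1-\pi_0))$. By taking the noise level of $\theta_0$ small, we can therefore arrange

$$\Delta\le1/21,\qquad24\,\Delta\log\{1088(G+1)\}\le b.\tag{8}$$

Choose a unit interval $J$ such that an unused component of $\theta'$ can be centered anywhere in $J$, with any scale at most one, without violating (1). Take $J$ far to the left for a Gaussian, and far to the right for the uniform.

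*Step 2: perturbations.* Let $\eta=\Delta/\{32(G+1)\}$. Consider $P=(1-w)P_0+S$, where $S$ is an absolutely continuous measure on $J$ of mass $w\le w_0$, with $\sup_\delta\omega_S(\delta)\le\eta$. By (4), $S\log f_\theta\le\Delta/4$ for all $\theta$. Writing $H=P_0\log f_{\theta_0}$, we have

$$\ell(\theta)\le(1-w)\{H-D(\theta)\}+\Delta/4,\qquad \ell(\theta_0)=H+O(w),\qquad\ell(\theta')=H-\Delta+O(w).$$

The $O(w)$ terms are uniform in $S$. Fix $w_0\le\eta/2$ so small that

$$\ell(\theta)\le\ell^*-\Delta/8\quad(\theta\notin\mathcal C),\qquad\ell^*\le\ell(\theta')+2\Delta.\tag{9}$$

Since $\ell$ is continuous and $\mathcal C$ is compact, the population problem is well posed.

*Step 3: a crowded interval causes failure.* Let $k_n=\lceil5\Delta n/a_n\rceil$. Suppose that, for infinitely many $n$, some subinterval of $J$ of length $e^{-a_n}$ contains at least $k_n$ observations. Center the unused component of $\theta'$ there, with scale $e^{-a_n}$. Its density is at least $e^{a_n}/4$ on that subinterval. Give it a fixed proportion $\epsilon\le\pi_{\max}$ with $-\log(1-\epsilon)\le\Delta$, and multiply the other proportions by $1-\epsilon$. Along these $n$,

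$$\ell_n(\hat\theta_n)\ge\ell_n(\theta')-\Delta+\frac{k_n}{n}(a_n-C)\ge\ell^*+2\Delta-o(1).$$

By the remark after Lemma 2, no subsequence of these $\hat\theta_n$ converges in $\Theta$. They therefore eventually leave $\mathcal C$, and no subsequence approaches $\Theta^*\subset\mathcal C$ in $\rho$. With (9), this gives both conclusions.

In case (I) take $S=0$. Then $k_n=1$ by (8), and $J$ eventually contains an observation. This $P$ satisfies all three conditions on $P$.

*Step 4: construction of $S$ in case (II).* Put $\eta_n=\min(\eta/2,1/b_n)$ and $q_n=\eta_n/a_n$. Take $\lceil\sqrt n\rceil$ equally spaced subintervals of $J$ of length $e^{-a_n}$, and let $S_n$ spread mass $q_n$ uniformly on each. For large $n$ the gaps exceed $1/n$, and the total mass $w_n$ satisfies $w_n\log n\to0$.

For $\delta\ge1/n$ we have $\omega_{S_n}(\delta)\le w_n\log n$. An interval of length $\delta<1/n$ meets at most one subinterval, so

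$$\omega_{S_n}(\delta)\le q_n\min(1,\delta e^{a_n})\log(1/\delta)\le\eta_n .$$

The middle expression tends to zero as $\delta\to0$. Hence we can choose $n_1<n_2<\cdots$ such that $w_{n_j}\le2^{-j}w_0$ and

$$\omega_{S_{n_j}}(\delta)\le2^{-j}w_0\qquad\text{for }\delta\notin[1/n_{j+1},1/n_j).$$

Let $S=\sum_jS_{n_j}$. Each $\delta$ is exceptional for at most one $j$, so $\omega_S\le\eta/2+w_0\le\eta$. By dominated convergence, $\kappa(P)\le\limsup_j\eta_{n_j}$. This is finite, and it is zero if $b_n\to\infty$. The support of $P$ is unbounded.

*Step 5: a crowded interval exists.* Let $n=n_j$ be large. Then $2nq_n\le k_n\le6\Delta n/a_n=6\Delta\log n/b_n$. Each subinterval of Step 4 has probability at least $q_n$. It therefore contains at least $k_n$ observations with probability at least

$$\binom n{k_n}q_n^{k_n}(1-q_n)^n\ge\Big(\frac{nq_n}{k_n}\Big)^{k_n}e^{-2nq_n}\ge\Big(\frac{\eta_n}{17\Delta}\Big)^{k_n}\ge n^{-1/4}.$$

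The last inequality uses $17\Delta/\eta_n=\max\{1088(G+1),17\Delta b_n\}$, so that (8) gives $24\Delta\log(17\Delta/\eta_n)\le b_n$.

Multinomial counts satisfy $\Pr\{N_i<k\text{ for all }i\}\le\prod_i\Pr\{N_i<k\}$ (Mallows 1968). So the probability that no subinterval is crowded is at most $\exp(-n^{1/4})$. The Borel–Cantelli lemma and Step 3 finish the proof. ∎

**Proof of Proposition 4.** (a) For each $\theta$ we have $\log f_\theta\le C-cx^2$, so $\ell\equiv-\infty$. Work on the event that $P_n\to P$ weakly. If the second claim fails, some settled subsequence of $\hat\theta_n$ has a regular Gaussian component, say the first.

Let $\sigma'$ be twice the largest limiting scale of a regular Gaussian. Choose $\mu'$ with $\mu'+\gamma\sigma'<\lim(\hat\mu_1+\gamma\hat\sigma_1)$. Replace $(\hat\mu_1,\hat\sigma_1)$ by $(\mu',\sigma')$ to obtain $\theta_n'$, which lies in $\Theta_n$ for large $n$.

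The new Gaussian density is at least a fixed multiple of the old one. So $t_n=\log(f_{\theta_n'}/f_{\hat\theta_n})\ge-C$ everywhere. By (3), $\liminf t_n(x_n)\ge cx^2-C$ whenever $x_n\to x$ and $|x|$ is large. Skorokhod's representation and Fatou's lemma give $P_nt_n\to\infty$. This contradicts $\ell_n(\theta'_n)\le\ell_n(\hat\theta_n)$.

(b) Let $I$ be an interval of length $\delta<1$. Give proportion $1/2$ to $N(0,1)$, and $1/2$ to a Gaussian centered on $I$ with scale $\delta$. Put the uniform far to the right. Then $\log f_\theta\ge1_I\log(1/\delta)-2-x^2/2$, and so $\ell^*=\infty$. The claim follows from (6), which needs only finite variance, and $\ell_n(\hat\theta_n)\le-\log\min_g\hat s_g$. ∎

The next lemma and the proof of Proposition 5 use the standard covering argument for sieve estimators (Barron and Cover 1991; Wong and Shen 1995).

**Lemma 4** *Let $a\ge0$, $R\ge1$ and $n\ge2$. There is a finite family $\mathcal B$ of functions, positive on $[-R,R]$ and zero elsewhere, with $\log|\mathcal B|\le C\{a+\log(nR)\}$, where $C$ depends only on $G$, and with the following property. For each $\theta\in\Theta$ with all $s_g\ge e^{-a}$, some $B\in\mathcal B$ satisfies*

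$$f_\theta\le B\ \text{ on }[-R,R],\qquad\int_{-R}^R(B-f_\theta)\le n^{-2}.$$

*Proof* Let $\xi=1/\{12(G+1)Rn^2\}$. We bound each term of $f_\theta$ separately on $[-R,R]$.

A Gaussian term with $\sigma_g>1/\xi$ or $|\mu_g|>R+1/\xi$ is at most $\xi$ there, and we bound it by $\xi$. Otherwise, round $(\pi_g,\mu_g,\sigma_g)$ to a grid of mesh $\xi e^{-2a}$ in the remaining box. The three partial derivatives are at most $e^{2a}$ in absolute value, so adding $3\xi$ gives an upper bound.

For the uniform term, whose height is at most $e^a$, round the height up to a multiple of $\xi$. Intersect its support with $[-R,R]$, and enlarge it to a grid of mesh $\xi e^{-a}$.

Each term contributes an integrated error of at most $12R\xi$. The number of choices for each term is at most a fixed power of $Re^a/\xi$. ∎

**Proof of Proposition 5.** Let $R=n(1+Px^2)^{1/2}$. The event $\mathcal E=\{\max_i|X_i|\le R\}$ has probability at least $1-1/n$. Take $\mathcal B$ from Lemma 4 with $a=a_n$, and put

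$$H(B)=-\log\int\sqrt{Bp},\qquad W=\sum_{B\in\mathcal B}e^{nH(B)}\prod_{i=1}^n\sqrt{B(X_i)/p(X_i)} .$$

Then $EW=|\mathcal B|$. Let $\hat B$ be the element of $\mathcal B$ associated with $\hat\theta_n$. Since $\int\sqrt{fp}\le1-\|f-p\|_1^2/8$ for any density $f$,

$$H(\hat B)\ge1-\int\sqrt{\hat Bp}\ \ge\ \tfrac18\|f_{\hat\theta_n}-p\|_1^2-\tfrac1n .$$

On $\mathcal E$ we have $\prod\hat B(X_i)\ge\prod f_{\hat\theta_n}(X_i)\ge\prod f_\theta(X_i)$. Therefore

$$nH(\hat B)\le\log_+W+\tfrac12\max(V,0),\qquad V=\sum_i\log\frac{p(X_i)}{f_\theta(X_i)} .$$

Jensen's inequality gives $E\log_+W\le\log(1+|\mathcal B|)$. Also

$$E\max(V,0)\le EV+Ee^{-V}\le n\,\mathrm{KL}(p,f_\theta)+1 .$$

Outside $\mathcal E$ we use $\|f_{\hat\theta_n}-p\|_1\le2$. Altogether,

$$E\|f_{\hat\theta_n}-p\|_1^2\le4\,\mathrm{KL}(p,f_\theta)+\frac{16+8\log(1+|\mathcal B|)}n .$$

Pinsker's inequality $\|p-f_\theta\|_1^2\le2\,\mathrm{KL}(p,f_\theta)$ and Proposition 1 complete the proof. ∎

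**Proof of Proposition 6.** The upper bound follows from Proposition 5 with $p=f_\theta$. The parameter of $p_n$ eventually lies in $\mathcal T_n$, so the lower bound follows from the second assertion, which we now prove. Write $v_*=v_{\theta_*}$. The statements about $\hat\theta_n$ below hold with probability tending to one.

*Step 1: no Gaussian component collapses.* There is $\delta>0$ such that $\|v_\theta-v_*\|_1<\delta$ implies $\sigma_g\ge\delta$ for all $g\ge1$. Otherwise there would be a settled sequence with a collapsing Gaussian and $v_{\theta_k}\to v_*$ in $L^1$. Its pointwise limit would express $v_*$ by fewer than $G$ Gaussians, against linear independence. Proposition 5 gives $\|v_{\hat\theta_n}-v_*\|_1\to0$ in probability. Hence all $\hat\sigma_g\ge\delta$.

*Step 2: a collapsed uniform component gains order $a_n$.* Some observation exceeds $\beta_1+1$, where $\beta_1$ is the left endpoint in $\theta_*$. Add to $(1-1/n)v_*$ a uniform component centered at this observation, with scale $e^{-a_n}$ and proportion $1/n$. The resulting parameter lies in $\Theta_n$, so

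$$\sum_i\log\frac{f_{\hat\theta_n}(X_i)}{v_*(X_i)}\ge a_n-\log n-C .$$

Let $\chi^2=\int(\varphi_0-v_*)^2/v_*<\infty$, and take $c_0^2\chi^2\le1/4$. Then

$$E\prod_i\frac{p_n(X_i)}{v_*(X_i)}=(1+\varepsilon_n^2\chi^2)^n\le e^{a_n/4}.$$

By Markov's inequality the product is at most $e^{a_n/2}$. Since $a_n/\log n\to\infty$,

$$\prod_i\frac{f_{\hat\theta_n}(X_i)}{p_n(X_i)}\ge e^{a_n/3}.\tag{10}$$

*Step 3: no other fit gains as much.* Apply Lemma 4 with $a=\log n$ and $R=n$. All observations lie in $[-n,n]$. For each $\theta$ with all scales at least $1/n$,

$$\prod_i\frac{f_\theta(X_i)}{p_n(X_i)}\le\sum_{B\in\mathcal B}\prod_i\frac{B(X_i)}{p_n(X_i)} .$$

The right side has expectation at most $|\mathcal B|(1+n^{-2})^n\le n^C$, so it is smaller than $e^{a_n/3}$. By (10), some fitted scale is below $1/n$. By Step 1 it is $\hat s_0$.

*Step 4: the fitted noise level.* Let $I$ be the support of the fitted uniform density. Its length is at most $\sqrt{12}/n$, and the densities $p_n$ are uniformly bounded. Lemma 3 gives $P_n(I)\le C\log n/n$.

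Suppose $\hat\pi_0>0$. Decreasing $\pi_0$ and rescaling the other proportions keeps the parameter in $\Theta_n$. The derivative of $\ell_n$ with respect to $\pi_0$ along this path must therefore be nonnegative at $\hat\pi_0$. It equals

$$\frac{P_n(u_{\hat\theta_n}/f_{\hat\theta_n})-\hat\pi_0}{\hat\pi_0(1-\hat\pi_0)} .$$

Hence $\hat\pi_0\le P_n(u_{\hat\theta_n}/f_{\hat\theta_n})\le P_n(I)\le C\log n/n=o(\varepsilon_n)$. ∎
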